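# Secrecy Can First Survive Binarization at Any Prescribed Number of Copies

Claude

*Autonomous unpublished manuscript*

**Abstract:** The binarization conjecture asserts that if every binarization of one copy of a distribution has zero intrinsic information, then so does every binarization of many copies. We show that it is false, and that it stays false if its hypothesis is checked on any fixed number of copies. For every $N\ge1$ we construct a distribution, with alphabets of sizes 3, 3 and 7, that has two properties. On at most $N$ copies, every protocol in which one party outputs a single bit leaves zero intrinsic information, even with two-way discussion and postselection. On $N+1$ copies, a deterministic binarization without discussion leaves a positive secret-key rate. We also study the Gisin–Wolf family for which the conjecture was intended, at parameter $3+\varepsilon$ with $0<\varepsilon\le1$. There Eve can erase the correlation of any bit computed from at most $2/(3\varepsilon)$ copies. She cannot do so for some one-sided binarization of $\exp(O(\log^2(2/\varepsilon)))$ copies, and the secret-key rate is at least $\exp(-O(\log^2(2/\varepsilon)))$.

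## I. Introduction

Alice and Bob can sometimes turn correlated observations into a key by talking in public, even though an eavesdropper Eve has observations of her own and unlimited computing power [4]. The number of key bits per observation is the secret-key rate. It is hard to decide whether this rate is zero, because a protocol may combine any number of copies of the distribution. The intrinsic information is a simpler upper bound [5], and a distribution has *bound secrecy* if this bound is positive while the rate is zero [3].

Gisin, Renner and Wolf [2] approached bound secrecy through *binarizations*, in which each party maps its data to one bit. They gave a distribution whose intrinsic information vanishes under every binarization of a single copy. Khesin, Tung and Vedula [1] constructed Eve's channel for this distribution explicitly, using what they call an independence target value, and tried to extend it to two copies. Their guide was the conjecture that vanishing on one copy implies vanishing on every number of copies.

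Pauwels, Gisin and Renner [6] have since proved that bound secrecy exists, by a different method. They also showed that the candidate of [1, 2] has a positive rate, using filters on two copies. This ends the intended application of the conjecture. It does not tell us whether a test on two copies, or on some other fixed number, can certify a zero rate.

We show that no such test can, and we locate the failure exactly. For each $N$ we give a distribution on which Eve defeats every one-bit protocol that uses at most $N$ copies, and loses to a simple binarization of $N+1$ copies. The alphabets are those of the original candidate, and Alice's and Bob's are as small as possible. Eve's channel has two outputs, and its target values have a closed form. The correlation between Alice and Bob must be weak, by an amount that depends on $N$.

We then return to the family containing the original candidate. Near the point where its intrinsic information vanishes, we extend the one-copy erasure to many copies. We also give a quasi-polynomial limit on how far it can be extended.

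The closest earlier result is quantum. Watrous [8] constructed, for each $N$, a distillable state from which $N$ copies yield no entangled pair of qubits. His theorem does not locate the first number of copies that succeeds. See [9] for a recent separation of one copy from two. Our construction uses a phase that adds up over copies, as does Shirokov's work on zero-error capacity [10]. We know of no earlier separation of $N$ copies from $N+1$, for every $N$, in classical key agreement.

Section II collects definitions and earlier results. Section III states and proves the main theorem, and Section IV derives its consequences. Section V treats the original family.

## II. Background

Alice, Bob and Eve receive independent copies of $X$, $Y$ and $Z$. All alphabets are finite, and $\log$ has base 2. The *secret-key rate* $S(X:Y\|Z)$ is the largest number of bits per copy on which Alice and Bob can agree by public discussion, with error and leakage tending to zero. The *intrinsic information* is
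$$I(X:Y\downarrow Z):=\inf_{P_{\overline Z|Z}}I(X:Y|\overline Z).$$

**Theorem II.1** ([4, 5]). *Every distribution satisfies*
$$H(X|Z)-H(X|Y)\le S(X:Y\|Z)\le I(X:Y\downarrow Z).$$

Positivity of the rate has an exact criterion, which involves an unbounded number of copies.

**Theorem II.2** ([7, Theorem 4]). *We have $S(X:Y\|Z)>0$ if and only if, for some $n$, there are disjoint nonempty sets $A_0,A_1\subseteq\mathcal X^n$ and disjoint nonempty sets $B_0,B_1\subseteq\mathcal Y^n$ with the following property. The Chernoff information between the laws of $Z^n$ given $A_0\times B_0$ and given $A_1\times B_1$ is less than*
$$\frac12\log\frac{P(A_0,B_0)P(A_1,B_1)}{P(A_0,B_1)P(A_1,B_0)}.$$

The family $P_\alpha$ of Gisin and Wolf [3] is shown below in units of $1/21$, with Eve's symbol in parentheses. The candidate of [1] is $P_4$.

| | $X=0$ | $X=1$ | $X=2$ |
|---|---|---|---|
| $Y=0$ | $2$ (0) | $\alpha$ (1) | $5-\alpha$ (2) |
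| $Y=1$ | $5-\alpha$ (3) | $2$ (0) | $\alpha$ (4) |
| $Y=2$ | $\alpha$ (5) | $5-\alpha$ (6) | $2$ (0) |

Its intrinsic information is zero for $2\le\alpha\le3$ [3], and its secret-key rate is positive for $3<\alpha\le5$ [6, Theorem 2].

A *binarization* is a channel with two outputs, and we mark its output with a bar.

**Conjecture II.3** ([1, Conjecture V.1], attributed there to [2]). If $I(\overline X:\overline Y\downarrow Z)=0$ for all binarizations of one copy, then $I(\overline{X^n}:\overline{Y^n}\downarrow Z^n)=0$ for all $n$ and all binarizations of $n$ copies.

**Conjecture II.4** ([1, Conjecture VI.1]). For $P_4$, every $n$, and every binarization of $Y^n$, Eve has a channel whose output makes $X^n$ and $\overline{Y^n}$ conditionally independent.

In [1], a statement is quoted from [2] that a positive rate is always witnessed by binarizations. Combined with [6], that statement would contradict Conjecture II.3 at some unspecified $n$. We do not rely on it. The filters of [6] discard samples, which a binarization cannot do, and we keep the two notions apart. Our erasure results allow discarding, while the binarizations in our counterexamples discard nothing.

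For an output $\overline z$ of a channel applied to $Z^n$, define the matrix
$$Q_{\overline z}(x,y):=P(X^n=x,\ Y^n=y,\ \overline{Z^n}=\overline z).$$

**Definition II.5.** A distribution is *$n$-erasable on Bob's side* if, for all functions $b_0,b_1:\mathcal Y^n\to[0,\infty)$, Eve has a channel such that the vectors $Q_{\overline z}b_0$ and $Q_{\overline z}b_1$ are linearly dependent for every $\overline z$. It is *$n$-erasable* if this also holds with Alice and Bob exchanged.

When $b_0+b_1=1$, these functions describe a binarization, and the condition says that $X^n$ and $\overline{Y^n}$ are independent given Eve's output. Allowing $b_0+b_1<1$ lets Bob discard.

We will need a quantitative form of the standard repetition protocol [4, 7].

**Lemma II.6.** *Let $A,B$ be bits, and put $w:=\sum_z\min\{P_{ABZ}(0,0,z),P_{ABZ}(1,1,z)\}$. Suppose that $w\ge w_0>0$ and $P_{AB}(0,1)P_{AB}(1,0)\le\xi w^2$, where $0<\xi<1$. Then $S(A:B\|Z)$ is at least a positive number depending only on $w_0$ and $\xi$.*

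*Proof.* Take $2m$ samples. Each party accepts if its string alternates, and keeps its first bit, $A'$ or $B'$. Let $\Pi$ be the probability that both accept, and let $\nu=2w^{2m}/\Pi\le1$.

Condition on acceptance. The binary entropy of $t$ lies between $2\min(t,1-t)$ and $t\log(e/t)$. The first bound gives $H(A'|Z^{2m})\ge\nu$. The bits differ with probability at most $\xi^m\nu$, so the second gives $H(A'|B')\le\xi^m\nu\log(e/(\xi^m\nu))$. By Theorem II.1,
$$S(A:B\|Z)\ge\frac{w^{2m}}m\left(1-\xi^m\log\frac e{(\xi w^2)^m}\right).$$
The bracket exceeds $1/2$ for some $m$ depending only on $w_0$ and $\xi$. ∎

## III. The Gap Between $N$ and $N+1$ Copies

Fix an angle $\theta$ and a number $0<r\le1/4$, and put $c_k:=1+4r\cos(\theta+2\pi k/3)$. Define $P_{r,\theta}$ by the table below, in units of $1/18$. Here $X,Y\in\mathbb Z_3$, and Eve receives either the unordered pair $\{X,Y\}$ or a blank $\bot$.

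| | $X=0$ | $X=1$ | $X=2$ |
|---|---|---|---|
| $Y=0$ | $1$ (00), $c_0$ ($\bot$) | $1$ (01), $c_1$ ($\bot$) | $1$ (02), $c_2$ ($\bot$) |
| $Y=1$ | $1$ (01), $c_2$ ($\bot$) | $1$ (11), $c_0$ ($\bot$) | $1$ (12), $c_1$ ($\bot$) |
| $Y=2$ | $1$ (02), $c_1$ ($\bot$) | $1$ (12), $c_2$ ($\bot$) | $1$ (22), $c_0$ ($\bot$) |

Alice and Bob's marginal is
$$P_{XY}(x,y)=\tfrac19\big(1+2r\cos(\theta+2\pi(x-y)/3)\big).\tag{1}$$

**Theorem III.1.** *Let $N\ge1$ and $\theta=\pi/(2N+1)$. For all sufficiently small $r>0$, depending on $N$, the following hold.*

1. *The distribution $P_{r,\theta}$ is $n$-erasable for every $n\le N$.*
2. *There are deterministic binarizations of $N+1$ copies with $S(\overline{X^{N+1}}:\overline{Y^{N+1}}\|Z^{N+1})>0$.*

Each copy contributes the angle $\theta$, and the behavior changes when the total passes $\pi/2$. We begin with the side on which key can be extracted.

**Lemma III.2.** *If $\cos n\theta<0$, then $n$ copies of $P_{r,\theta}$ have deterministic binarizations with positive secret-key rate.*

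*Proof.* Let $A$ be the indicator of $\sum_iX_i=0$ in $\mathbb Z_3$, and let $B$ be the indicator of $\sum_iY_i\ne0$.

Given any value of $Z$, the variables $X$ and $Y$ have the same law. This holds for an unordered pair by symmetry, and for $\bot$ because both are uniform. Hence $X^n$ and $Y^n$ have the same law given $Z^n$, so $P(A=1,z)=P(B=0,z)$ for every $z$. Subtracting $P(1,0,z)$ gives $P(1,1,z)=P(0,0,z)$.

Let $\omega=e^{2\pi\mathrm i/3}$. By (1), the nonzero values of $\mathbb E\,\omega^{aX+a'Y}$ for $a,a'\in\mathbb Z_3$ are $1$ and $re^{\pm\mathrm i\theta}$. Both sums therefore vanish with probability $(1+c)/9$, where $c=2r^n\cos n\theta<0$. It follows that
$$P_{AB}(1,0)=\frac{1+c}9,\qquad P_{AB}(0,1)=\frac{4+c}9,\qquad w=\frac{2-c}9.$$
Since $(2-c)^2-(1+c)(4+c)=-9c>0$, Lemma II.6 applies. ∎

For the other side, assume $n|\theta|<\pi/2$ and put $\kappa:=\cos n\theta>0$. In this section $C$ denotes constants that depend only on $n$.

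The plan is as follows. Eve can perturb the law of $(X^n,Y^n)$ by any small matrix whose entries depend only on the unordered pairs $\{x_i,y_i\}$. Linear functionals on products of polynomials give such matrices. We will write down the functional she needs and show that its norm is small, uniformly over Bob's strategies.

The functions $1$, $\chi_1(x)=\sqrt2\cos(2\pi x/3)$ and $\chi_2(x)=\sqrt2\sin(2\pi x/3)$ are orthonormal under the uniform measure on $\mathbb Z_3$. Expand a real function on $\mathbb Z_3^n$ in the product basis, and replace each $\chi_a(x_i)$ by an indeterminate $s_{ia}$. This identifies such functions with the span $\mathcal V$ of the *simple* monomials, those of total degree at most one in $(s_{i1},s_{i2})$ for each $i$. From now on, products and quotients mean those of polynomials and formal power series, rather than pointwise operations on functions.

For a simple monomial $m$, let $\operatorname{supp}m$ be the set of indices $i$ that occur in it, and let $|m|$ be its degree. Write $F[m]$ for the coefficient of $m$ in $F$. Write $F[T]\in(\mathbb R^2)^{\otimes T}$ for the vector of coefficients of the simple monomials with support $T$. The norm $\|F\|$ of a polynomial is its largest absolute coefficient.

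By (1), for $g,h\in\mathcal V$ we have
$$\langle g,h\rangle:=\mathbb E[g(X^n)h(Y^n)]=\sum_{T\subseteq\{1,\dots,n\}}r^{|T|}\,g[T]^{\mathsf T}R^{\otimes T}h[T],\tag{2}$$
where $R$ is the rotation of the plane by $-\theta$. The orthogonal matrix $R^{\otimes T}$ has eigenvalues $e^{\mathrm ij\theta}$ with $|j|\le n$, so
$$\langle h,h\rangle\ge h[1]^2+\kappa\sum_{m\ne1}r^{|m|}h[m]^2.\tag{3}$$
We use the right side of (2) to extend this bilinear form to power series. It ignores monomials that are not simple. If $F',G'$ involve only one set of indices and $F'',G''$ only its complement, then
$$\langle F'F'',G'G''\rangle=\langle F',G'\rangle\langle F'',G''\rangle.\tag{4}$$

Now fix Bob's functions $b_0,b_1$, not both zero. Scale them so that $b:=b_0+b_1$ has mean 1. Let $\mu$ be the mean of $b_0$, and put $\phi:=b_0-\mu b$. If $\phi=0$, a constant channel satisfies Definition II.5, so assume $\phi\ne0$. The constant terms of $b$ and $\phi$ are 1 and 0. Since $b$ is nonnegative, $\|b\|\le2^{n/2}$, and so $1\le\langle b,b\rangle\le C$.

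**Definition III.3.** The *target values* of Bob's strategy are $\mu+\tau$ and $\mu-\tau$, where
$$\tau:=\sqrt{\langle\phi,\phi\rangle/\langle b,b\rangle}.$$

By (3), $\tau$ is real and positive. These values play the role of the independence target value of [1].

Put $f:=\phi/b$ and $\beta:=\ln b$, as power series. The coefficients of degree at most $n$ in $1/b$, $1/b^2$ and $\beta$ are bounded by $C$. With two further indeterminates $t_1,t_2$, define
$$\partial_i:=t_1\frac{\partial}{\partial s_{i1}}+t_2\frac{\partial}{\partial s_{i2}},\qquad W_i:=b\,\partial_i\phi-\phi\,\partial_ib=b^2\partial_if,\qquad d_i:=\|W_i\|.$$
The number $d_i$ measures how strongly Bob's bit depends on copy $i$. These numbers can have very different sizes, which is the main difficulty in obtaining a uniform bound.

**Lemma III.4.** *Let $g,h\in\mathcal V$, and put $q:=hb-g\phi$ and $u:=g/b$. For every simple monomial $m$ and all $i,j\in\operatorname{supp}m$,*
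$$\text{(a)}\ \ |f[m]|\le Cd_i,\qquad\text{(b)}\ \ |u[m]|\,d_i\le C\|q\|,\qquad\text{(c)}\ \ |\beta[m]|\,d_i\le Cd_j.$$

*Proof.* If $s_{ia}$ divides $m$, then $f[m]$ is the coefficient of $t_am/s_{ia}$ in $\partial_if=W_i/b^2$. This proves (a). In the same way $|u[m]|\le C\|V_i\|$, where $V_i:=b\,\partial_ig-g\,\partial_ib=b^2\partial_iu$.

The operator $\partial_i^2$ annihilates $\mathcal V$, which contains $h$, $b$, $bu$ and $bf$. The product rule gives
$$\partial_i^2(buf)=u\,\partial_i^2(bf)+f\,\partial_i^2(bu)-uf\,\partial_i^2b+2b\,\partial_iu\,\partial_if=2b\,\partial_iu\,\partial_if.$$
Since $buf=h-q/b$, multiplying by $b^3$ yields
$$-2V_iW_i=b^3\partial_i^2(q/b)=b^2\partial_i^2q-2b\,\partial_ib\,\partial_iq+2(\partial_ib)^2q.$$
Thus $\|V_iW_i\|\le C\|q\|$. A product of nonzero polynomials is nonzero. By compactness of the unit sphere among polynomials of bounded degree, it follows that $\|V_i\|\,\|W_i\|\le C\|V_iW_i\|$. This proves (b).

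For $i=j$, part (c) follows from $|\beta[m]|\le C$. Otherwise write $m=s_{ja}m'$, and apply (b) to the monomial $m'$ with $g=\partial b/\partial s_{ja}$ and $h=\partial\phi/\partial s_{ja}$. For this choice $u=\partial\beta/\partial s_{ja}$, so $u[m']=\beta[m]$. Also $q$ is the coefficient of $t_a$ in $W_j$, so $\|q\|\le d_j$. ∎

The next lemma is the central estimate. Its proof uses the cancellation of disconnected terms familiar from cluster expansions.

**Lemma III.5.** *For all $g,h\in\mathcal V$,*
$$\big|\langle h,\phi\rangle-\tau^2\langle g,b\rangle\big|\le C\tau\sqrt{r/\kappa}\;\|hb-g\phi\|.$$

*Proof.* By (3) and the definition of $\tau$, we have $r^{|m|/2}|\phi[m]|\le C\tau/\sqrt\kappa$. The same bound holds for $f[m]$, which is a bounded linear combination of the $\phi[m']$ with $m'$ dividing $m$. Both constant terms vanish, so every simple $m$ satisfies
$$r^{|m|}\big(|\phi[m]|+|f[m]|\big)\le C\tau\sqrt{r/\kappa}.\tag{5}$$

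Let $q$ and $u$ be as in Lemma III.4. Substituting $h=q/b+buf$ gives
$$\langle h,\phi\rangle-\tau^2\langle g,b\rangle=\langle q/b,\phi\rangle+\frac D{\langle b,b\rangle},$$
where
$$D:=\langle buf,bf\rangle\langle b,b\rangle-\langle bf,bf\rangle\langle bu,b\rangle.$$
The term $\langle q/b,\phi\rangle$ satisfies the required bound by (2) and (5). Since $\langle b,b\rangle\ge1$, it remains to bound $D$.

Expand $u$ and both occurrences of $f$ over simple monomials:
$$D=\sum_{\ell,v,w}u[\ell]f[v]f[w]\,D_{\ell vw},\qquad D_{\ell vw}:=\langle b\ell v,bw\rangle\langle b,b\rangle-\langle bv,bw\rangle\langle b\ell,b\rangle.$$
Terms with $\ell=1$ vanish. Up to monomials that are not simple, $b=e^\beta$ equals $\prod_m(1+\beta[m]m)$, where $m$ runs over the nonconstant simple monomials. Hence $D_{\ell vw}$ is a polynomial in the variables $\beta[m]$, whose degree and number of terms are at most $C$. Its coefficients are at most $Cr^{\max(|v|,|w|)}$ in absolute value. Indeed, in each pairing that contains $v$ and $w$, only sets $T\supseteq\operatorname{supp}v\cup\operatorname{supp}w$ contribute to (2).

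Consider a term of this polynomial with nonzero coefficient, and let $\mathcal F$ be the set of $m$ for which $\beta[m]$ occurs in it. Call two indices adjacent if they lie in the support of one member of $\mathcal F$. Let $\mathcal B$ consist of $\operatorname{supp}\ell$ and all indices reachable from it. We claim that $\mathcal B$ meets $\operatorname{supp}v\cup\operatorname{supp}w$.

Suppose it does not. Set the variables $\beta[m]$ with $m\notin\mathcal F$ to zero, which leaves the chosen term intact. The product representing $b$ then splits as $b'b''$, where $b'$ involves only indices in $\mathcal B$ and $b''$ only the others. By (4), both products in $D_{\ell vw}$ equal
$$\langle b'\ell,b'\rangle\,\langle b',b'\rangle\,\langle b''v,b''w\rangle\,\langle b'',b''\rangle.$$
So the polynomial vanishes identically in the remaining variables. This contradicts the choice of the term and proves the claim.

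Take a shortest path $i_0,\dots,i_k$ from $\operatorname{supp}\ell$ to $\operatorname{supp}v\cup\operatorname{supp}w$, where $0\le k<n$. Its steps use distinct members $m_1,\dots,m_k$ of $\mathcal F$. Suppose $i_k\in\operatorname{supp}v$. Apply Lemma III.4(a) at $i_k$, then (c) at each step back along the path, and finally (b) at $i_0$. This gives
$$\big|u[\ell]\,\beta[m_1]\cdots\beta[m_k]\,f[v]\big|\le C\,|u[\ell]|\,d_{i_0}\le C\|q\|.$$
The remaining factors $\beta[m]$ are bounded, and (5) bounds $r^{|w|}|f[w]|$. The term therefore contributes at most $C\tau\sqrt{r/\kappa}\,\|q\|$ to $|D|$. If instead $i_k\in\operatorname{supp}w$, exchange $v$ and $w$ in this estimate. Summing over the at most $C$ terms completes the proof. ∎

We can now construct Eve's channel.

*Proof of Theorem III.1.* We have $N\theta<\pi/2<(N+1)\theta\le2\pi/3$, so part 2 follows from Lemma III.2.

For part 1, fix $n\le N$ and Bob's functions. By Lemma III.5, the rule
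$$\Lambda(hb-g\phi):=\frac{\langle h,\phi\rangle}\tau-\tau\langle g,b\rangle$$
gives a well-defined linear functional of norm at most $C\sqrt{r/\kappa}$. By the Hahn–Banach theorem, extend it with the same norm to all polynomials of degree at most $2n$.

The indicator of a point $x\in\mathbb Z_3^n$ corresponds to the polynomial
$$\delta_x=\prod_i\tfrac13\big(1+\chi_1(x_i)s_{i1}+\chi_2(x_i)s_{i2}\big).$$
Define the matrix $\Delta(x,y):=\Lambda(\delta_x\delta_y)$. Each entry depends only on the unordered pairs $\{x_i,y_i\}$ and has absolute value at most $C\sqrt{r/\kappa}$. Choose $r$ so small that this bound is at most $18^{-n}$ for every $n\le N$. The choice does not depend on Bob's functions.

Let $P$ be the matrix of $P_{X^nY^n}$. Taking $(g,h)=(0,\delta_x)$ and then $(g,h)=(-\delta_x,0)$ in the definition of $\Lambda$ gives the matrix–vector identities
$$\Delta b=P\phi/\tau,\qquad\Delta\phi=\tau Pb.\tag{6}$$

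Eve outputs a sign. If any of her symbols is $\bot$, she flips a fair coin. If she sees the pairs $\{x_1,y_1\},\dots,\{x_n,y_n\}$, she outputs $\pm$ with probability $\frac12(1\pm18^n\Delta(x,y))$. Each $(x,y)$ occurs together with a blank-free observation with probability exactly $18^{-n}$, so $Q_\pm=\frac12(P\pm\Delta)$. By (6),
$$2Q_\pm(\phi\mp\tau b)=P\phi\mp\tau Pb\pm\Delta\phi-\tau\Delta b=0.$$
Therefore $Q_\pm b_0=(\mu\pm\tau)Q_\pm b$, and both $Q_\pm b_0$ and $Q_\pm b_1$ are multiples of $Q_\pm b$.

Exchanging Alice and Bob replaces $\theta$ by $-\theta$, and the argument used only $n|\theta|<\pi/2$. The distribution is thus $n$-erasable on both sides. ∎

## IV. Implications and Extensions

Because Definition II.5 allows arbitrary nonnegative weights, it also covers interactive protocols.

**Theorem IV.1.** *Let Alice and Bob run a finite protocol on $n$ copies of an $n$-erasable distribution, using private randomness and two-way public discussion. Let $F$ be the transcript and $A,B$ their outputs. If one of the outputs is a bit, then $I(A:B\downarrow Z^nF)=0$. This remains true after conditioning on any event of positive probability determined by $F$.*

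*Proof.* Suppose $B$ is the bit. Each message and output depends only on its owner's input, private randomness and the earlier messages. Hence
$$P(A=k,B=j,F=t\mid x,y,z)=a_{t,k}(x)\,b_{t,j}(y)$$
for some nonnegative functions $a_{t,k}$ and $b_{t,j}$. On seeing $t$, Eve applies her channel for $(b_{t,0},b_{t,1})$ and keeps $(t,\overline z)$. The probability of $(k,j,t,\overline z)$ is $a_{t,k}^{\mathsf T}Q_{\overline z}b_{t,j}$, which has rank at most one as a matrix in $(k,j)$. So $A$ and $B$ are independent given each $(t,\overline z)$. ∎

**Corollary IV.2.** *Conjecture II.3 is false. For every $N$, it remains false on alphabets of sizes 3, 3 and 7 if its hypothesis is assumed for all $n\le N$ and its conclusion is required only for $n=N+1$.*

*Proof.* The distribution of Theorem III.1 satisfies the hypothesis by Theorem IV.1. Its binarization of $N+1$ copies has positive intrinsic information by Theorem II.1. ∎

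The same distributions show that every block length in Theorem II.2 detects a positive rate that all shorter ones miss.

**Corollary IV.3.** *For the distribution of Theorem III.1, the least $n$ satisfying the criterion of Theorem II.2 is exactly $N+1$. In particular, the least such $n$ cannot be bounded in terms of the alphabet sizes.*

*Proof.* At $n=N+1$, use the level sets of the bits in Lemma III.2. Eve's two conditional laws coincide, so their Chernoff information is zero, while the logarithm in the criterion is positive.

Suppose the criterion held at some $n\le N$. Let Alice and Bob announce whether their data lie in $A_0\cup A_1$ and $B_0\cup B_1$, and condition on both doing so. The indices of their sets are bits that satisfy the criterion on one copy, so these bits have positive rate. This contradicts Theorems IV.1 and II.1. ∎

**Remark IV.4.** Neither Alice's nor Bob's alphabet can be made smaller in Theorem III.1. If one of them is binary, then the identity is a binarization. In that case 1-erasability gives $I(X:Y\downarrow Z)=0$, and hence a zero rate.

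## V. The Original Family of Candidate Distributions

We now ask how far the one-copy erasure of [1, 2] extends within the family $P_\alpha$.

**Theorem V.1.** *There is an absolute constant $K$ such that the following hold for $\alpha=3+\varepsilon$ with $0<\varepsilon\le1$.*

1. *The distribution $P_\alpha$ is $n$-erasable for every $n\le2/(3\varepsilon)$.*
2. *For some $n\le\exp(K\log^2(2/\varepsilon))$, there is a binarization of $Y^n$ that no channel of Eve makes conditionally independent of $X^n$. For $\alpha=4$ one can take $n=24$, so Conjecture II.4 fails there.*
3. *We have $S(X:Y\|Z)\ge\exp(-K\log^2(2/\varepsilon))$.*

Call a matrix *admissible* if it is a nonnegative combination of the matrices $P_{X^nY^nZ^n}(\cdot,\cdot,z)$. For one copy, these are the nonnegative matrices with constant diagonal. Since $Z$ is a function of $(X,Y)$, every decomposition of $P_{X^nY^n}$ into admissible matrices comes from a channel of Eve. The first lemma extends the one-copy result of [1, 2] to strategies that discard.

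**Lemma V.2.** *Let $M$ be a nonnegative $3\times3$ matrix with diagonal entries 2 and $M(x,y)M(y,x)\ge4$ for all $x,y$. For any $b_0,b_1\ge0$, the matrix $M$ is a sum of admissible matrices $Q$ for which $Qb_0$ and $Qb_1$ are linearly dependent.*

*Proof.* Put $b=b_0+b_1$, and consider matrices $0\le Q\le M$ with diagonal entries 2. If $b(x)>0$, the ratio $(Qb_0)(x)/(Qb)(x)$ ranges over a compact interval $I_x$ as row $x$ of $Q$ varies. This interval contains $t_x:=b_0(x)/b(x)$.

Let $y\ne x$ also have $b(y)>0$. Then $I_x$ extends from $t_x$ at least a fraction $a_{xy}/(1+a_{xy})$ of the way to $t_y$, where $a_{xy}=M(x,y)b(y)/(2b(x))$. Since $a_{xy}a_{yx}\ge1$, the fractions for $x$ and $y$ sum to at least 1. The intervals therefore meet pairwise, so they have a common point $t$.

Choose each such row to attain $t$, and set the off-diagonal entries of the other rows to zero. Then $Qb_0=tQb$. The remainder $M-Q$ is a sum of single off-diagonal cells, each admissible and of rank at most one. ∎

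For the other parts we use repetition and ternary sums. Filters based on ternary parity checks were used for this family in [6] to prove that the rate is positive. Here we apply the operations recursively and keep track of their cost.

A *gadget* on $n$ copies consists of an acceptance set for each party, outputs $U,V\in\mathbb Z_3$ for Alice and Bob, and an event $G$. Conditioned on both accepting, we require that:

- $U$ is uniform and independent of $E:=V-U$;
- $G$ implies $E=1$, and given $G$, the output $U$ is uniform and independent of $Z^n$.

The *profile* of the gadget is
$$(\sigma,\rho,\gamma):=\frac{\big(P(E=0),\,P(E=1),\,P(E=2)\big)}{P(G)}.$$
One copy, with $U=X$, $V=Y+1$ and $G=\{Z=0\}$, has profile $(\alpha/2,\,1,\,1-\varepsilon/2)$.

We build larger gadgets from independent accepted instances of smaller ones. The *cost* is the long-run number of copies consumed per accepted instance, and it is at least $n$.

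*Repetition.* Take $m$ instances. Each party accepts if its outputs all agree, and keeps that value. The new event $G$ is that all the old events occur. The profile becomes $(\sigma^m,\rho^m,\gamma^m)$. The test passes with probability $3^{1-m}\sum_eP(E=e)^m\ge9^{1-m}$, so the cost grows by a factor of at most $m9^{m-1}$.

*Summation.* Take $k$ instances, and let each party add its outputs. The new event $G$ is that one instance lies in its old event and all the others have $E=0$. The uniform summand from that instance hides the sum from Eve. The cost grows by a factor of $k$, and the new profile is given by
$$\sigma'+\rho'\zeta+\gamma'\zeta^2\equiv\frac{(\sigma+\rho\zeta+\gamma\zeta^2)^k}{k\sigma^{k-1}}\pmod{\zeta^3-1}.\tag{7}$$

Suppose $\lambda:=k/\sigma\le1/3$ and $\rho+\gamma\le3$. In the binomial expansion of (7), the term of order $l$ in $\rho\zeta+\gamma\zeta^2$ has total weight at most $(3\lambda)^l/(\lambda\,l!)$. The orders $l\ge2$ therefore contribute at most $9\lambda$, and the orders $l\ge3$ at most $7\lambda^2$. This gives
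$$\frac1\lambda\le\sigma'\le\frac1\lambda+9\lambda,\qquad\rho'\le\rho+9\lambda,\qquad\gamma'\le\gamma+\min\Big\{9\lambda,\ \frac{\lambda\rho^2}2+7\lambda^2\Big\}.\tag{8}$$

**Lemma V.3.** *There is a gadget of cost $\exp(O(\log^2(2/\varepsilon)))$ with $\sigma<51$, $\rho<2$ and $\gamma<0.0136$. In particular, $\sigma\gamma<0.7$.*

*Proof.* Let $\delta=10^{-6}\varepsilon$. Repeat one copy $O(\log(1/\delta))$ times to obtain $1/\delta\le\sigma_0\le2/\delta$, $\rho_0=1$ and $\gamma_0\le e^{-\varepsilon/2}$. The cost so far is $\delta^{-O(1)}$.

To pass from stage $j$ to stage $j+1$, apply repetition with $m=2$ and then summation with $k=\lfloor\delta\sigma_j^2\rfloor$. Stop at the first $J$ with $2^J\varepsilon\ge16$, so that $2^J\varepsilon<32$. We claim that, for $j\le J$,
$$\frac1\delta\le\sigma_j\le\frac3\delta,\qquad\rho_j\le e^{9\delta(2^j-1)},\qquad\gamma_j\le e^{-2^j\varepsilon/2}+9\delta(2^j-1).$$
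The bound on $\rho_j$ is below $1.001$. The bound on $\gamma_j$ is at most 1, since the convex function $e^{-x/2}+9\cdot10^{-6}x$ is at most 1 at both ends of $[0,32]$.

If the claim holds at $j<J$, then (8) applies with $\delta/2\le\lambda\le\delta$. It gives the stated range for $\sigma_{j+1}$, together with $\rho_{j+1}\le\rho_j^2+9\delta$ and $\gamma_{j+1}\le\gamma_j^2+9\delta$. The claim at $j+1$ follows from $\rho_j\ge1$ and from $(a+a')^2\le a^2+2a'$, which holds for $a,a'\ge0$ with $a+a'\le1$.

At the last stage $\gamma_J\le e^{-8}+288\cdot10^{-6}<0.0007$. Apply one more summation, with $k=\lfloor\sigma_J/50\rfloor$. Now $0.0199\le\lambda\le0.02$, and (8) gives the required profile. Each of the $J+1=O(\log(2/\varepsilon))$ steps multiplies the cost by $O(1/\delta)$. ∎

**Lemma V.4.** *If a gadget on $n$ copies has $0<\sigma\gamma<1/4$, then Eve cannot make some binarization of $Y^n$ conditionally independent of $X^n$.*

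*Proof.* For $j=0,1$, let $A_j$ be the set on which Alice accepts with $U=j$, and let $B_j$ be the set on which Bob accepts with $V=j+1$. For some $c>0$,
$$P(A_0,B_1)=c\gamma,\qquad P(A_1,B_0)=c\sigma,\qquad\sum_z\min\{P(A_0,B_0,z),P(A_1,B_1,z)\}\ge c.\tag{9}$$
Let Bob output 0 with probability $\frac12+\eta(1_{B_0}-t1_{B_1})$, where $t=\sqrt{\sigma/\gamma}$ and $\eta>0$ is small.

Suppose Eve achieves independence. Then, for each of her matrices $Q=Q_{\overline z}$, the quantity $Q(x,B_0)-tQ(x,B_1)$ is nonpositive for all $x$ or nonnegative for all $x$. Sum over $A_0$ in the first case and over $A_1$ in the second. In either case,
$$\min\{Q(A_0,B_0),Q(A_1,B_1)\}\le t\,Q(A_0,B_1)+Q(A_1,B_0)/t.$$
Processing $z$ cannot decrease the sum of minima in (9). Summing over $\overline z$ therefore gives $c\le2c\sqrt{\sigma\gamma}$, a contradiction. ∎

*Proof of Theorem V.1.* For part 1, write $21P_{XY}=L-\varepsilon D$, where $D$ is the indicator of the three cells of weight $5-\alpha$. The matrix $L$ is twice the all-ones matrix plus three single off-diagonal cells. Thus $L$ and $D$ are both sums of admissible matrices of rank one.

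Let $M_T$ be the tensor product with $D$ at the positions in $T$ and $L$ elsewhere. In the expansion of $(L-\varepsilon D)^{\otimes n}$, share each term with $|T|$ odd equally among the sets obtained by deleting one element of $T$. This gives
$$(L-\varepsilon D)^{\otimes n}=\sum_{|T|\text{ even}}\varepsilon^{|T|}\Big(M_T-\frac\varepsilon{|T|+1}\sum_{i\notin T}M_{T\cup\{i\}}\Big).$$
When $|T|<n$, the bracket is the average over $i\notin T$ of $M_T$ with its $i$th factor replaced by $L-\lambda D$, where
$$\lambda=\frac{\varepsilon(n-|T|)}{|T|+1}\le\frac23.$$
This factor satisfies the hypothesis of Lemma V.2, because $\alpha(2-\lambda)\ge4$.

Expand all the other factors into admissible matrices of rank one. Each resulting term either has rank one or has the form $M\otimes pp'^{\mathsf T}$, with $M$ as in Lemma V.2 and $p,p'\ge0$. In the second case, apply that lemma to the functions $b_j'(y)=\sum_{y'}p'(y')b_j(y,y')$. Since $(Q\otimes pp'^{\mathsf T})b_j=(Qb'_j)\otimes p$, every piece satisfies Definition II.5. Transposing handles Alice's side.

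For part 2, repeat the gadget of Lemma V.3 four times. Since $0.7^4<1/4$, Lemma V.4 applies. When $\alpha=4$, repetition with $m=2$ gives the profile $(4,1,1/4)$. Summation with $k=2$ then gives $\sigma\gamma=99/128$ on four copies, by (7). Six repetitions of this gadget use 24 copies, and $(99/128)^6<1/4$.

For part 3, take the gadget of Lemma V.3 and keep the instances with $U\in\{0,1\}$ and $V\in\{1,2\}$. At least a third of the instances are kept. By (9), the bits $U$ and $V-1$ satisfy Lemma II.6 with $\xi=0.7$ and $w\ge1/(\sigma+2\rho+\gamma)\ge1/56$. Their rate is thus at least an absolute constant, and dividing by the cost gives the result. ∎

## VI. Conclusion

No fixed number of copies suffices for a binarization test of zero secret-key rate, even on alphabets of sizes 3, 3 and 7. For every $N$, there is a distribution on which Eve erases the correlation of every one-bit protocol on $N$ copies, while one further copy gives a pair of bits with positive rate. For these distributions, the target-value method of [1] extends to exactly $N$ copies.

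For the original family, our lower bound on the number of copies is linear in $1/\varepsilon$ and our upper bound is quasi-polynomial. We have not closed this gap. We also have not determined the first number of copies, between 2 and 24, at which Conjecture II.4 fails.
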